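\documentclass[runningheads,10pt]{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}
\newcommand{\TP}{\mathit{TP}}
\newcommand{\FP}{\mathit{FP}}
\newcommand{\TN}{\mathit{TN}}
\newcommand{\FN}{\mathit{FN}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\shortsubsection}[1]{\par\smallskip\noindent\textbf{#1}\ }

\begin{document}
\title{Characterizing the Evaluation Measures That Admit an Efficient Search for Multi-label Heads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Evaluation Measures That Admit an Efficient Search for Heads}
\institute{}
\maketitle

\begin{abstract}
A multi-label rule learner has to choose among exponentially many heads for each body. Several evaluation measures are known to be anti-monotonic or decomposable, which allows this search to be pruned. We give necessary and sufficient conditions for both properties, under micro-averaging and under example-based averaging, for all measures that meet mild regularity assumptions. It turns out that an anti-monotonic measure never rates a multi-label head above the best single-label head. For example-based averaging we also prove a dichotomy: an optimal head can be found in linear time if partially correct predictions never receive more than proportional credit, and finding one is NP-hard otherwise. In particular, the problem is NP-hard for the example-based F-measure. If the size of the head is prescribed, only the decomposable example-based measures remain tractable, whereas micro-averaged measures can be optimized exactly in polynomial time.
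\end{abstract}

\section{Introduction}

In multi-label classification (MLC), an example may carry several labels at once. Rules with more than one label in the head can state directly which labels occur together, but a learner that induces them must select, for each candidate body, one of exponentially many heads.

Rapp, Loza Menc\'ia and F\"urnkranz \cite{rapp} introduced two properties of evaluation measures that justify pruning this search. They showed that micro-averaged precision, recall, Hamming accuracy and F-measure are \emph{decomposable} and that subset accuracy is \emph{anti-monotonic}. Further measures are tabulated in \cite{book}. These results treat one measure at a time. They do not tell us which measures have the properties, or whether a measure without them can be optimized by other means. Moreover, the resulting learner rarely produces multi-label heads. Klein et al.\ \cite{klein} therefore reward larger heads, which requires the best head of each size. Their search is exact for label-based averaging, but only approximate for the micro-averaged F-measure.

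The main contribution of this work (Section~\ref{sec:properties}) is to replace the list of examples by a classification. Under the assumptions of Section~\ref{sec:prelim}, we show that a measure is anti-monotonic exactly if all subheads of an optimal head are optimal (Theorem~\ref{thm:collapse}). We use this to characterize the anti-monotonic and the decomposable measures (Theorems~\ref{thm:micro} and~\ref{thm:example}). We then determine the complexity of the search for every admissible example-based measure, both with a free and with a prescribed head size (Theorems~\ref{thm:free} and~\ref{thm:size}). Section~\ref{sec:algorithm} gives the corresponding algorithms, including an exact replacement for the approximation in \cite{klein}, and Section~\ref{sec:evaluation} applies the results to common measures.

\section{Preliminaries}
\label{sec:prelim}

The training data consists of $m$ examples and $n$ labels, where $y_i^j\in\{0,1\}$ indicates whether label $i$ is present in example $j$.

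\subsection{Multi-label rule learning}

A rule $H\leftarrow B$ has a body $B$ and a \emph{head} $H$. The head is a nonempty set of \emph{label attributes} $\hat y_i=1$ or $\hat y_i=0$, with at most one attribute per label. Its nonempty subsets are its \emph{subheads}. We consider two search spaces: \emph{positive heads} only contain attributes $\hat y_i=1$, whereas \emph{signed heads} may contain both kinds. All results hold for both spaces unless stated otherwise.

The body matters only through the set $K$ of examples that it covers. An \emph{instance} of the search thus consists of a matrix $(y_i^j)$ and a nonempty set $K$ of examples.

\subsection{Bipartition evaluation functions}

We count predictions as in the proofs of \cite{rapp}, so only the labels in the head are evaluated. Each attribute $\alpha\in H$ and example $j$ yield a confusion matrix $C_\alpha^j$ with a single entry $1$ and zeros elsewhere. If $j\in K$, this entry is $\TP$ when the attribute agrees with the true label and $\FP$ otherwise. If $j\notin K$, it is $\FN$ when the label is present and $\TN$ otherwise. We call $\alpha$ \emph{correct} on $j$ if the entry is $\TP$ or $\TN$.

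\subsubsection{Multi-label evaluation functions}

A measure is a real function $\delta$ on the nonzero confusion matrices with nonnegative real entries. The \emph{coverage} of such a matrix is $\kappa=(\TP+\FP)/(\TP+\FP+\FN+\TN)$. We call $\delta$ \emph{regular} if
\begin{itemize}
\item it is scale-invariant, i.e., $\delta(tC)=\delta(C)$ for $t>0$, and
\item its restriction to the matrices of any fixed coverage is upper semicontinuous.
\end{itemize}
Precision $\TP/(\TP+\FP)$, Hamming accuracy $(\TP+\TN)/(\TP+\FP+\FN+\TN)$, the Jaccard index $\TP/(\TP+\FP+\FN)$ and the F-measure
\[
\frac{(1+\beta^2)\TP}{(1+\beta^2)\TP+\beta^2\FN+\FP},\qquad 0<\beta<\infty,
\]
are regular whether $0/0$ is read as $0$ or as $1$. Recall $\TP/(\TP+\FN)$ is regular if $0/0=1$. The indicator $[\FP=\FN=0]$, which underlies subset accuracy, is regular too.

\subsubsection{Aggregation and averaging}

\emph{Micro-averaging} and \emph{example-based averaging} assign to a head the values
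\[
h(H)=\delta\Big(\sum_{j}\sum_{\alpha\in H}C_\alpha^j\Big)
\qquad\text{and}\qquad
h(H)=\frac1m\sum_j\delta\Big(\sum_{\alpha\in H}C_\alpha^j\Big),
\]
respectively. We write $h(\alpha)$ for $h(\{\alpha\})$. Under the two other usual strategies, label-based and macro-averaging, $h(H)$ is by definition the mean of the values $h(\alpha)$, so they need no further analysis.

An example-based measure with regular $\delta$ is determined by two \emph{profiles} on $[0,1]$. Let $f(x)$ be the value of $\delta$ at $\TP=x$, $\FP=1-x$, and let $g(x)$ be its value at $\TN=x$, $\FN=1-x$, the other entries being zero. If $x_j$ is the fraction of the attributes in $H$ that are correct on example $j$, then
\[
h(H)=\frac1m\Big(\sum_{j\in K}f(x_j)+\sum_{j\notin K}g(x_j)\Big).
\]
We call an example-based measure \emph{admissible} if $\delta$ is regular and $f$ and $g$ are nondecreasing with values in $[0,1]$. The profiles are then right-continuous. For signed heads we require in addition that $f(1/2)<f(1)$, i.e., that a prediction which is half wrong does not get the score of a perfect one.

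In running times, arithmetic operations, comparisons and evaluations of $\delta$ have unit cost. NP-hardness refers to polynomial-time Turing reductions, with the measure fixed. Our reductions never evaluate $\delta$.

\section{Properties of multi-label evaluation measures}
\label{sec:properties}

A head is \emph{optimal} for an instance if it attains $h_{max}=\max_H h(H)$. The two definitions of \cite{rapp} can be restated as follows.

\begin{definition}[Anti-monotonicity]
\label{def:am}
The function $h$ is \emph{anti-monotonic} if, on every instance, $h(P)\le h(S)$ holds for all heads $P\subseteq S\subseteq A$ such that $A$ is optimal.
\end{definition}

Thus, once adding attributes has lowered the value, no further extension is optimal.

\begin{definition}[Decomposability]
The function $h$ is \emph{decomposable} if, on every instance, a head $H$ is optimal if and only if $h(\alpha)=h_{max}$ for all $\alpha\in H$.
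\end{definition}

Decomposability implies anti-monotonicity. The latter seems to leave room for measures whose value first rises and then falls as the head grows. Our first result shows that no regular measure uses this freedom.

\begin{theorem}
\label{thm:collapse}
A regular measure, micro-averaged or example-based, is anti-monotonic if and only if, on every instance, all subheads of an optimal head are optimal. In this case, some single-label head is always optimal.
\end{theorem}

\begin{proof}
The condition is clearly sufficient. Conversely, let $h$ be anti-monotonic. Fix an instance $I$, and let $I_N$ result from replacing each label by $N$ identical copies. Describe a head of $I_N$ by the vector $z$ that counts how many copies of each attribute of $I$ it contains. Its value $\Phi(z)$ depends only on $z$. Let $\mathbf 1_\alpha$ be the unit vector of attribute $\alpha$. The coverage of each matrix to which $\delta$ is applied does not depend on the head, so regularity gives
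\begin{equation}
\label{eq:dilute}
\Phi(tz)=\Phi(z)\quad(t=1,2,\dots),\qquad
\limsup_{t\to\infty}\Phi(z+t\mathbf 1_\alpha)\le\Phi(\mathbf 1_\alpha).
\end{equation}
By Definition~\ref{def:am}, if $z''$ is optimal in some $I_N$, then
\begin{equation}
\label{eq:chain}
0\ne z\le z'\le z''\text{ coordinatewise}\quad\Longrightarrow\quad\Phi(z)\le\Phi(z').
\end{equation}

We first show that the optimum of every $I_N$ is $v=\max_\alpha\Phi(\mathbf 1_\alpha)$. A head of size at most $N/2$ can be doubled within $I_N$ without changing its value. Hence $I_N$ has an optimal head $z^N$ of size greater than $N/2$. Pass to a subsequence along which every coordinate of $z^N$ is nondecreasing. Some coordinate $\alpha$ tends to infinity along it. For a member $z$ of the subsequence and any $t$, we then have $z\le z+t\mathbf 1_\alpha\le z^{N}$ for a later member $z^N$. Now \eqref{eq:chain} and \eqref{eq:dilute} give $\Phi(z)\le\Phi(\mathbf 1_\alpha)\le v$. So the optimum of $I_N$ equals $v$ for infinitely many $N$. As it is nondecreasing in $N$ and at least $v$, it equals $v$ for all $N$.

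Now let $A$ be optimal in $I$, with vector $z$, and let $\alpha\in A$. Then $(t+1)z$ is optimal in $I_{t+1}$, and $z\le z+t\mathbf 1_\alpha\le(t+1)z$. As before, $v=\Phi(z)\le\Phi(\mathbf 1_\alpha)$. Thus every attribute of $A$ is optimal on its own. For a subhead $S$ of $A$ and $\alpha\in S$, Definition~\ref{def:am} yields $h(S)\ge h(\alpha)=v$.\qed
\end{proof}

Both parts of regularity are needed. Example-based recall with $0/0=0$ is not upper semicontinuous, and micro-averaged $\TP/(\TP+1)$ is not scale-invariant. Neither decreases when the head grows, so both are anti-monotonic. Yet on two covered examples with label vectors $(1,0)$ and $(0,1)$, both prefer $\{\hat y_1=1,\hat y_2=1\}$ to every single-label head.

We next consider micro-averaging. Call two integer confusion matrices \emph{compatible} if they have the same positive coverage.

\begin{theorem}
\label{thm:micro}
For positive heads, a regular micro-averaged measure is anti-monotonic if and only if all compatible $C,D$ satisfy
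\begin{equation}
\label{eq:A}
\delta(C+D)<\max\{\delta(C),\delta(D)\}\quad\text{or}\quad\delta(C)=\delta(D)=\delta(C+D).
\end{equation}
It is decomposable if and only if they satisfy \eqref{eq:A} and
\begin{equation}
\label{eq:T}
\delta(C)=\delta(D)\ \Longrightarrow\ \delta(C+D)=\delta(C).
\end{equation}
For signed heads, these conditions are sufficient. If turning a false positive into a true positive always increases $\delta$ strictly, then their restrictions to matrices with $\TP\ge\FP$ are necessary and sufficient.
\end{theorem}

\begin{proof}
Let $S$ be a proper subhead of an optimal head $A$. The matrices $C$ of $S$ and $D$ of $A\setminus S$ are compatible, and $\delta(C+D)=h_{max}\ge\max\{\delta(C),\delta(D)\}$. By \eqref{eq:A}, $S$ is optimal, so $h$ is anti-monotonic. If \eqref{eq:T} holds too, then induction on the size shows that every head made of optimal attributes is optimal, so $h$ is decomposable. Under the last assumption of the theorem, each attribute of an optimal signed head has $\TP\ge\FP$, since otherwise negating it would improve the head. The argument then only involves matrices with $\TP\ge\FP$.

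For necessity, let $C$ and $D$ have coverage $\kappa$ and entry sums $c$ and $d$. Take $cd$ examples, of which $\kappa cd$ are covered. Create $c$ labels whose positive attributes have the matrix $dC$, and $d$ labels whose positive attributes have the matrix $cD$. These attributes have the values $\delta(C)$ and $\delta(D)$. In the signed case, with $\TP\ge\FP$ in both matrices, their negations are no better. If $h$ is anti-monotonic, Theorem~\ref{thm:collapse} gives $h_{max}=\max\{\delta(C),\delta(D)\}$. The head of all positive attributes has the matrix $cd(C+D)$ and hence the value $\delta(C+D)$. Either it is not optimal, or all its attributes are optimal as well. This is \eqref{eq:A}. If $h$ is decomposable and $\delta(C)=\delta(D)$, then this head is optimal, which is \eqref{eq:T}.\qed
\end{proof}

\begin{corollary}
\label{cor:linfrac}
Let $\delta$ be regular. Suppose that, on the matrices of each coverage $\kappa>0$, it is a strictly increasing function of $L_\kappa/M_\kappa$, where $L_\kappa$ and $M_\kappa>0$ are linear forms. Then micro-averaged $\delta$ is decomposable.
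\end{corollary}

\begin{proof}
The ratio for $C+D$ is a convex combination of the ratios for $C$ and $D$, with positive weights proportional to $M_\kappa(C)$ and $M_\kappa(D)$. This implies \eqref{eq:A} and \eqref{eq:T}.\qed
\end{proof}

This is the mediant argument that \cite{rapp} applies to recall. It covers precision, Hamming accuracy, the F-measure and the Jaccard index at once. Recall with $0/0=1$ also satisfies \eqref{eq:A} and \eqref{eq:T}: a summand with $\TP+\FN=0$ has the largest possible value and leaves the value of the other summand unchanged.

We turn to example-based averaging. The \emph{excess} of a profile $\phi\in\{f,g\}$ is
\[
e_\phi(x)=\phi(x)-(1-x)\phi(0)-x\phi(1).
\]
It is positive where a partially correct prediction earns more than proportional credit. By right-continuity, an excess that is positive or negative somewhere has the same sign at some rational point. Since $x_j\in\{0,1\}$ for single-label heads,
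\begin{equation}
\label{eq:excess}
h(H)=\frac1{|H|}\sum_{\alpha\in H}h(\alpha)+\frac1m\Big(\sum_{j\in K}e_f(x_j)+\sum_{j\notin K}e_g(x_j)\Big).
\end{equation}
Our constructions use two kinds of examples. A \emph{$\phi$-example for} a label set $T$ is a covered example with $T$ as its set of present labels if $\phi=f$, and an uncovered example with $T$ as its set of absent labels if $\phi=g$. A positive head $H$, viewed as a set of labels, scores $\phi(|H\cap T|/|H|)$ on it. A \emph{neutral example} is a covered example in which all labels are present.

\begin{theorem}
\label{thm:example}
An admissible example-based measure is decomposable if and only if both profiles are affine. It is anti-monotonic if and only if each profile is either affine or has negative excess at every rational point of $(0,1)$.
\end{theorem}

\begin{proof}
If both profiles are affine, then \eqref{eq:excess} is a mean of single-label values, so $h$ is decomposable. Under the second condition, \eqref{eq:excess} shows that a head is optimal exactly if each of its attributes has the largest single-label value and, on every example with a non-affine profile, its attributes are all correct or all incorrect. Subheads inherit this property, so $h$ is anti-monotonic.

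Conversely, let $h$ be anti-monotonic, let $\phi\in\{f,g\}$, and let $0<a<n$. Take $n$ labels, one $\phi$-example for each $a$-element label set, and equally many neutral examples. All positive attributes have the same value $v$. Negative attributes are no better, because each label is present in at least half of the covered examples. By Theorem~\ref{thm:collapse}, $h_{max}=v$. The head $A$ of all positive attributes has the value $v+e_\phi(a/n)/2$. Hence $e_\phi\le0$ at all rational points. If $h$ is decomposable, then $A$ is optimal. In that case $e_\phi$ vanishes at all rational points, and $\phi$ is affine.

Finally, suppose that $e_\phi(x)=0$ for some rational $x\in(0,1)$, and let $b/s\in(0,1)$ be any fraction. Write $x=a/n$ with $a\ge s$ and $n-a\ge s$. In the instance above, $A$ is optimal, and by Theorem~\ref{thm:collapse} so is any subhead $S$ of size $s$. The excess terms for $S$ in \eqref{eq:excess} are nonpositive and must therefore all vanish. Some $a$-element set meets $S$ in exactly $b$ labels, so $e_\phi(b/s)=0$. Thus $\phi$ is affine.\qed
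\end{proof}

The failure of a pruning rule does not by itself exclude an efficient search. We now show that a positive excess at even one point makes the search NP-hard. The profile need not be continuous or concave, and its most favorable argument may be irrational. We handle this with two lemmas. The first shows that a head loses value when its accuracy varies between examples. The second provides examples on which an unbalanced head must vary.

\begin{lemma}
\label{lem:parabola}
Let $\phi:[0,1]\to[0,1]$ be nondecreasing and upper semicontinuous, with positive excess somewhere. Then there are $x_0\in(0,1)$ and $\sigma,\gamma>0$ such that
\begin{equation}
\label{eq:parabola}
\phi(x)\le\phi(x_0)+\sigma(x-x_0)-\gamma(x-x_0)^2\qquad(0\le x\le1).
\end{equation}
Let $\tau=\inf_{x<1}(\phi(1)-\phi(x))/(1-x)$. If $\tau=0$ and $\phi(1/2)<\phi(1)$, one can take $x_0>1/2$.
\end{lemma}

\begin{proof}
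Suppose that $\phi+Q$ attains its maximum at $x_0\in(0,1)$, where $Q$ is a quadratic polynomial with leading coefficient $\gamma>0$. Expanding $Q$ at $x_0$ gives \eqref{eq:parabola} with $\sigma=-Q'(x_0)$, and setting $x=1$ shows that $\sigma>0$. A maximum on $[0,1]$ exists by semicontinuity, so we only need to choose $Q$ such that it lies in the required range.

For the first claim, use $\phi(x)+Q(x)=e_\phi(x)-\gamma x(1-x)$. This function vanishes at $0$ and $1$ and is positive somewhere if $\gamma$ is small. For the second claim, use $Q(x)=\gamma(1-x)(2-x)$ with $0<2\gamma<\phi(1)-\phi(1/2)$. Then $\phi+Q$ equals $\phi(1)$ at $1$ and is smaller on $[0,1/2]$. It is larger at any $x<1$ with $\phi(1)-\phi(x)<\gamma(1-x)$, and such an $x$ exists because $\tau=0$.\qed
\end{proof}

\begin{lemma}
\label{lem:design}
Given $1\le a<k$, one can construct in time polynomial in $k$ a list of $k(k-1)$ subsets of $\mathbb Z_k$, each of size $a$, with the following properties. A uniformly random member $T$ contains each element with probability $\theta=a/k$. For every $w\in\mathbb R^k$ with mean $\bar w$ and every $0<\mu\le\min\{\theta,1-\theta\}$,
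\[
\Var\Big(\sum_{u\in T}w_u\Big)\ge\frac{\mu^2}4\sum_{u}(w_u-\bar w)^2 .
\]
\end{lemma}

\begin{proof}
For each $\xi\in\mathbb Z_k\setminus\{0\}$, let $T_\xi$ consist of $a$ elements $u$ with the largest values $c_u=\cos(2\pi\xi u/k)$. They are found by sorting the distances of $\xi u$ from $k\mathbb Z$. The list consists of all $k$ cyclic shifts of each $T_\xi$, which gives the first property.

We have $\sum_u c_u=0$ and $\sum_u c_u^2\ge k/2$. The numbers $\theta+\mu c_u$ lie in $[0,1]$ and sum to $a$, so
\[
\sum_{u\in T_\xi}c_u\ \ge\ \sum_u(\theta+\mu c_u)c_u\ \ge\ \mu k/2 .
\]
Put $\omega=\exp(2\pi\mathrm i/k)$ and $\hat w(\xi)=\sum_u w_u\omega^{-\xi u}$. The function $F(s)=\sum_{u\in T_\xi}w_{u+s}$ satisfies $\hat F(\xi)=\hat w(\xi)\sum_{u\in T_\xi}\omega^{\xi u}$. By Parseval's identity, its variance over $s\in\mathbb Z_k$ is at least $|\hat F(\xi)|^2/k^2\ge\mu^2|\hat w(\xi)|^2/4$. Its mean is $a\bar w$ for every $\xi$. Averaging over $\xi$ and using $\sum_{\xi\ne0}|\hat w(\xi)|^2=k\sum_u(w_u-\bar w)^2$ proves the bound.\qed
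\end{proof}

We reduce from 3-dimensional matching. Its input consists of disjoint sets $U_1,U_2,U_3$ of size $q$ and a set of triples in $U_1\times U_2\times U_3$. A matching is a set of pairwise disjoint triples. Petrank \cite{petrank} proved that there are constants $b\in\mathbb N$ and $\varepsilon\in(0,1)$ such that, for inputs in which each element lies in at most $b$ triples, it is NP-hard to distinguish those with a matching of size $q$ from those in which every matching has size at most $(1-\varepsilon)q$.

\begin{theorem}
\label{thm:free}
Fix an admissible example-based measure. If $e_f\le0$ and $e_g\le0$ on $[0,1]$, then some single-label head is always optimal, and it can be found in time $O(mn)$. Otherwise, finding an optimal head is NP-hard.
\end{theorem}

\begin{proof}
The first claim follows from \eqref{eq:excess}. For the second, let $\phi\in\{f,g\}$ have positive excess somewhere, and take $x_0,\sigma,\gamma,\tau$ from Lemma~\ref{lem:parabola}.

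\smallskip\noindent\emph{Constants.}
If heads are signed and $\phi=f$, the lemma lets us assume $\tau>0$ or $x_0>1/2$. We can then fix an integer $W\ge1$ with
\[
\psi:=\sigma(2x_0-1)+W\tau>0 .
\]
In all other cases put $W=\psi=1$. Let $\mu=\min\{x_0,(1-x_0)/2\}$, and fix $\eta>0$ with
\[
\eta\le\mu,\qquad \sigma\eta<\frac\psi b,\qquad \zeta:=\frac{12\sigma\eta}{\gamma\mu^2}<\frac{\varepsilon}{27}.
\]
For every sufficiently large $q$ there are integers $k$ and $a$ with
\begin{equation}
\label{eq:good}
2q\le k\le3q,\qquad 0\le a-kx_0\le\eta .
\end{equation}
If $x_0$ is rational, take for $k$ a multiple of its denominator. Otherwise its multiples are dense modulo $1$, so for some $L$ the points $0,x_0,\dots,Lx_0$ meet every arc of length $\eta$ of $\mathbb R/\mathbb Z$. This remains true after a rotation by $2qx_0$, which gives \eqref{eq:good} for $q\ge L$. For such a pair, $\theta=a/k$ satisfies $\theta\ge x_0$ and $\mu\le\theta\le1-\mu$. Inputs with smaller $q$ are solved by exhaustive search.

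\smallskip\noindent\emph{Reduction.}
We build one instance for each pair $(k,a)$ with $2q\le k\le3q$ and $1\le a<k$. Add $k-q$ disjoint triples on new elements, so that each $U_t$ has size $k$. The labels are the old and new triples, of which there are at most $bk$. For each $t\in\{1,2,3\}$, apply Lemma~\ref{lem:design} to $U_t$. For every set $T$ in its list, create a $\phi$-example for the triples whose $t$-th element lies in $T$. These are the $3k(k-1)$ \emph{test examples}. Add $W$ times as many neutral examples.

Given an optimal head, take the old triples that occur in it. Go through the elements and, for each one, delete all but at most one of the remaining triples that contain it, keeping one whenever possible. The result is a matching of the input. We accept if, for some pair $(k,a)$, it has more than $(1-\varepsilon)q$ triples. This never happens if all matchings are small. It remains to show that it happens for a pair satisfying \eqref{eq:good} if the input has a matching of size $q$.

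\smallskip\noindent\emph{An optimal head has small variance.}
Such a matching and the new triples form a positive head $H^*$ of size $k$ that contains each element exactly once. On every test example, exactly a fraction $\theta\ge x_0$ of its attributes is correct. Hence
\begin{equation}
\label{eq:complete}
(1+W)\,h(H^*)\ge\phi(x_0)+Wf(1).
\end{equation}
Let $H$ be any head with $h(H)\ge h(H^*)$, and let $\nu$ be its fraction of negative attributes. If $\phi=g$, we may assume $\nu=0$: making all attributes positive preserves the label set, does not affect the test examples, and cannot lower the score on neutral ones. So $\nu>0$ is only possible if heads are signed and $\phi=f$.

Let $X$ be the fraction of correct attributes of $H$ on a random test example. Then $\mathbb E X=\theta-\nu(2\theta-1)$ and $(1+W)h(H)=\mathbb E\phi(X)+Wf(1-\nu)$. Moreover, $f(1-\nu)\le f(1)-\tau\nu$. With \eqref{eq:parabola}, \eqref{eq:complete} and \eqref{eq:good} we obtain
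\begin{equation}
\label{eq:key}
\begin{split}
0&\le\sigma(\mathbb E X-x_0)-\gamma\,\mathbb E(X-x_0)^2-W\tau\nu\\
&\le\frac{\sigma\eta}k-\psi\nu-\gamma\Var(X).
\end{split}
\end{equation}
If $\nu>0$, then $\psi\nu\ge\psi/(bk)>\sigma\eta/k$, contradicting \eqref{eq:key}. Thus $H$ is positive and $\Var(X)\le\sigma\eta/(\gamma k)$.

\smallskip\noindent\emph{Small variance yields a large matching.}
Let $w_u$ be the number of triples in $H$ that contain the element $u$. On each $U_t$, these numbers have the mean $\bar w=|H|/k$. Put $D=\sum_u(w_u-\bar w)^2$, where the sum runs over all $3k$ elements. On the test example belonging to $T$ we have $X=\sum_{u\in T}w_u/|H|$. Lemma~\ref{lem:design} therefore gives $\Var(X)\ge\mu^2D/(12|H|^2)$, and so
\[
D\le\zeta k\bar w^2 .
\]
If $\bar w\le1/2$, every integer has distance at least $\bar w$ from $\bar w$, so $D\ge3k\bar w^2$. If $\bar w\ge3/2$, each of the at least $3k/2$ new elements has $w_u\le1\le2\bar w/3$, so $D\ge k\bar w^2/6$. Both are impossible, since $\zeta<1/6$. Hence $1/2<\bar w<3/2$. Every integer $w$ then satisfies $|w-1|\le2|w-\bar w|$, and therefore
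\[
\sum_u|w_u-1|\le\sum_u(w_u-1)^2\le4D\le9\zeta k\le27\zeta q<\varepsilon q .
\]
Counting over the old elements of $U_1$ shows that $H$ contains at least $q-\sum_u\max\{1-w_u,0\}$ old triples. At most $\sum_u\max\{w_u-1,0\}$ of them are deleted. More than $(1-\varepsilon)q$ remain.\qed
\end{proof}

If the size of the head is prescribed, a negative excess causes hardness as well. The second part of the next proof adapts the use of regular graphs and second differences from the study of committee elections \cite{aziz,topk}.

\begin{theorem}
\label{thm:size}
Fix an admissible example-based measure, and consider the problem of finding a best head of size $k$, where $k$ is part of the input. It can be solved in time $O(mn+n\log n)$ if the measure is decomposable, and it is NP-hard otherwise.
\end{theorem}

\begin{proof}
If the measure is decomposable, both profiles are affine. By \eqref{eq:excess}, it suffices to choose the best attribute of each label and to keep the $k$ best of these. If some excess is positive somewhere, the reduction of Theorem~\ref{thm:free} applies, because it only uses $h(H)\ge h(H^*)$, and $|H^*|=k$.

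In the remaining case, some profile $\phi$ has $e_\phi\le0$ everywhere and $e_\phi(x')<0$ at a rational $x'$. In particular, $\phi(1)>\phi(0)$. We reduce from the NP-complete problem of deciding whether a 3-regular graph $G$ with vertex set $V$ has an independent set of size $r$ \cite{gj}, where we may assume $3\le r\le|V|$. Write $\phi_i=\phi(i/k)$ and $\Delta_t=\phi_{t+2}-2\phi_{t+1}+\phi_t$. The parameters are chosen as follows.
\begin{itemize}
\item If $\phi$ is constant on $[0,1)$, let $k=r$ and $t=k-2$. Then $\Delta_t>0$.
\item Otherwise, fix rationals $x_1<1$ and $c>0$ with $\phi(x_1)-\phi(0)\ge c$. Let $k$ be the least multiple of the denominator of $x'$ with $k\ge2r$ and $k-r\ge x_1k$, so that $k=O(r)$. As $e_\phi(x')\ne0$, there is a $t\in\{0,\dots,k-2\}$ with $\Delta_t\ne0$. As $\phi_{k-r}-\phi_0\ge c$, there is a $u\in\{1,\dots,k-r\}$ with $\phi_u-\phi_{u-1}\ge c/k$.
\end{itemize}
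Let $\Gamma=(V,E)$ be $G$ if $\Delta_t<0$, and the complement of $G$ if $\Delta_t>0$. It is regular, say of degree $d$. To avoid evaluating $\phi$, the reduction tries all $t$, all $u$ and both graphs, and checks each answer for an independent set of size $r$. We analyze a correct choice.

The labels are the vertices and $k-r$ \emph{anchors}. For each edge of $\Gamma$, create one $\phi$-example. If $t\le k-r$, its set consists of the two ends and $t$ anchors. Otherwise it consists of all other vertices and $t+2-r$ anchors, a number between $0$ and $k-r$. For each anchor, choose a set of $u$ anchors containing it, and create $\lfloor k|E|/c\rfloor+1$ $\phi$-examples for this set. Let $R$ be the number of examples so far.

If $\phi=g$, add one neutral example. As before, the attributes of a best head can then be made positive without loss. If $\phi=f$, add $Z(kR+1)$ neutral examples, where $Z\ge1/(f(1)-f(0))$ is a fixed integer. Since $e_f\le0$, a head of size $k$ with a negative attribute loses at least $(f(1)-f(0))/k$ on each of them, and hence more than $R$ in total. So every best head is positive.

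Compare a positive head that misses an anchor with one that contains all anchors. The former loses more than $|E|$ on the anchor examples and gains at most $|E|$ on the edge examples. A best head thus consists of all anchors and a set $S$ of $r$ vertices. An edge with $i\in\{0,1,2\}$ ends in $S$ contributes $\phi_{t+i}$ in the first construction and $\phi_{t+2-i}$ in the second. In either construction, this equals $c_0+c_1i+\Delta_t[i=2]$ for numbers $c_0,c_1$ that do not depend on the edge. The edge examples therefore contribute
\[
c_0|E|+c_1dr+\Delta_t\cdot|\{\text{edges of $\Gamma$ inside $S$}\}| .
\]
By the choice of $\Gamma$, every maximizing $S$ is independent in $G$, provided that an independent set of size $r$ exists.\qed
\end{proof}

\section{Algorithms for learning multi-label head rules}
\label{sec:algorithm}

The following procedures find heads for a given body. They can replace the corresponding step of the separate-and-conquer learners in \cite{rapp,klein}.

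\shortsubsection{Finding optimal heads}
By Theorem~\ref{thm:collapse}, evaluating the single-label heads yields an optimal head for every regular anti-monotonic measure. This takes time $O(mn)$. For an admissible anti-monotonic example-based measure, the proof of Theorem~\ref{thm:example} describes all optimal heads. Keep the attributes of largest value, and group them by the set of examples with a non-affine profile on which they are correct. The optimal heads are exactly the heads contained in one group. With radix sort, the groups, and hence a largest optimal head, are also obtained in time $O(mn)$.

\shortsubsection{Finding the best head of each size}
Klein et al.\ \cite{klein} maximize $\rho(|H|)\,h(H)$ for a positive \emph{lift function} $\rho$. For this, it suffices to know a best head of each size. Under micro-averaging, these heads can be found in polynomial time for any $\delta$. The confusion matrix of $H$ is determined by $(|H|,\TP,\FN)$, and the $O(m^2n^3)$ attainable triples can be generated label by label. For the measures of Theorem~\ref{thm:micro}, a standard parametric sweep (cf.\ \cite{hassin}) is much faster.

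\begin{theorem}
\label{thm:sweep}
Let $\delta$ be scale-invariant with $\delta(C+D)\le\max\{\delta(C),\delta(D)\}$ for all compatible $C,D$. For signed heads, assume also that turning a false positive into a true positive never decreases $\delta$. Then best micro-averaged heads of all sizes $1,\dots,n$ can be found in total time $O(mn+n^2\log n)$.
\end{theorem}

\begin{proof}
The sign of an attribute does not affect $\FN$ or $\TN$, so for signed heads we may fix for each label an attribute with $\TP\ge\FP$. Each label then gives a point $z_i=(\TP_i,\FN_i)\in\mathbb Z^2$. The matrix of a head of size $k$ is an affine function of the sum of its points. Let $P_k$ be the convex hull of all these sums. Each sum is a rational convex combination of vertices of $P_k$. Clearing denominators and applying the assumptions on $\delta$ shows that one of these vertices is at least as good.

Each vertex of $P_k$ is the unique maximizer of $\langle v,\cdot\rangle$ for an open set of directions $v$. It is therefore the sum of the first $k$ points in decreasing order of $\langle v,z_i\rangle$, for some $v$ under which only identical points are tied. Rotate $v$ through a full turn and maintain this order, breaking ties between identical points by index. Each pair of distinct points changes order twice. A priority queue of neighboring pairs yields these at most $n(n-1)$ adjacent swaps in time $O(n^2\log n)$, with simultaneous swaps processed one at a time. A swap at positions $k$ and $k+1$ changes only the $k$-th prefix sum, which is updated and evaluated in constant time. Every prefix is a head, and every vertex of every $P_k$ occurs. We record for each $k$ when the best prefix occurs and output the heads in a second pass.\qed
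\end{proof}

\section{Evaluation}
\label{sec:evaluation}

We assess the results by applying them to specific measures. The comparison is analytical, and no experiments are reported.

\shortsubsection{Example-based measures}
Table~\ref{tab} summarizes Theorems~\ref{thm:example}--\ref{thm:size}. Hamming accuracy has $f(x)=g(x)=x$, and precision has $f(x)=x$ with constant $g$. Subset accuracy has $f(x)=g(x)=[x=1]$. The F-measure has the strictly concave profile
\[
f(x)=\frac{(1+\beta^2)x}{1+\beta^2x}.
\]
For every $0<\beta<\infty$, an optimal head for the F-measure is thus found in linear time under micro-averaging, but is NP-hard to find under example-based averaging. The third row of the table shows that anti-monotonicity is not necessary for an efficient search.

\begin{table}[t]
\centering
\caption{All admissible example-based measures. ``Negative'' refers to the rational points of $(0,1)$.}
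\label{tab}
\scriptsize
\begin{tabular}{l|c|c|c|c|l}
Excesses $e_f,e_g$ & Decomp. & Anti-mon. & Free size & Given size & Example\\\hline
both zero & yes & yes & linear & polynomial & Hamming accuracy\\
each zero or negative, not both zero & no & yes & linear & NP-hard & subset accuracy\\
all other cases with $e_f,e_g\le0$ & no & no & linear & NP-hard & $f=g=\lfloor2x\rfloor/2$\\
one is positive somewhere & no & no & NP-hard & NP-hard & F-measure
\end{tabular}
\end{table}

\shortsubsection{Micro-averaged measures}
The linear forms in Corollary~\ref{cor:linfrac} may depend on the coverage, so the corollary also applies to measures with quadratic terms. Let $s$ be the entry sum and $P=\TP+\FN$. Weighted relative accuracy and Cohen's kappa (with $0/0=0$) equal
\[
\frac{\TP-\kappa P}{s}\qquad\text{and}\qquad\frac{2(\TP-\kappa P)}{\kappa(s-P)+(1-\kappa)P},
\]
and both vanish for $\kappa=1$. Hence both are decomposable.

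The cosine measure $\TP/\sqrt{(\TP+\FP)(\TP+\FN)}$, with $0/0=0$, separates the two properties. After normalizing to $\TP+\FP=1$, its square is the convex function $\TP^2/(\TP+\FN)$, which implies \eqref{eq:A}. However, the matrices with $(\TP,\FP,\FN,\TN)=(2,0,2,0)$ and $(1,1,0,2)$ both have squared value $1/2$, whereas their sum has $9/20$. So the measure is anti-monotonic but not decomposable.

\shortsubsection{Computational costs}
On $n$ identical labels, subset accuracy gives all $2^n-1$ positive heads the same value, so pruning by anti-monotonicity discards none of them. The grouping procedure takes linear time on every instance.

For a prescribed size, combining the best single-label heads as in \cite{klein} can fail even with three labels. Take four covered and three uncovered examples, and labels with $(\TP,\FN)=(4,0)$, $(4,3)$ and $(2,0)$. Their $F_1$ values are $1$, $8/11$ and $2/3$. The first two labels together reach a micro-averaged value of $16/19$, whereas the first and third reach $6/7$. Theorem~\ref{thm:sweep} removes such errors at an additional cost that does not depend on the number of examples.

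\section{Related work}

The closest work is that of Rapp et al.\ \cite{rapp}, together with its continuations \cite{book,klein}. The setting and both definitions are theirs, and the theorems of \cite{rapp} are special cases of Corollary~\ref{cor:linfrac} and Theorem~\ref{thm:example}. The bias towards single-label heads was observed in \cite{rapp,klein}. Theorem~\ref{thm:collapse} shows that it cannot be removed by choosing another regular anti-monotonic measure. Conditions \eqref{eq:A} and \eqref{eq:T} resemble the betweenness axiom of decision theory \cite{dekel}, and ratios of linear forms are a well-established class of multi-label measures \cite{koyejo}.

If all examples are covered and heads are positive, example-based search is an approval election in which labels are candidates and examples are voters. Step profiles then give threshold rules in the sense of Fishburn and Peke\v c \cite{fishburn}. For committees of variable size, Faliszewski, Slinko and Talmon \cite{variable} proved NP-hardness for the profile $[x\ge1/2]$, using filler candidates, and described the winning committees for the profiles $x$ and $[x=1]$. The grouping in Section~\ref{sec:algorithm} extends the latter description. Theorem~\ref{thm:free} settles every nondecreasing right-continuous profile in this model, and we are not aware of an earlier dichotomy for variable size. Its use of a gap problem to force a large variance is in the spirit of hardness results for discrepancy \cite{cnn}. For committees of fixed size, hardness is known for proportional approval voting \cite{aziz}, for the nonlinear Thiele rules with nonincreasing weights \cite{sfl}, and for many top-$k$-counting rules \cite{topk}. Theorem~\ref{thm:size} is a counterpart for scores that depend on the fraction of correct labels.

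The technique behind Theorem~\ref{thm:sweep} is not new. Two-parameter objectives were studied by Hassin and Tamir \cite{hassin}, and convexity has long been used to bound the quality of rules \cite{morishita}. For a ratio of linear forms and a single size $k$, the algorithm of Eppstein and Hirschberg \cite{eppstein} selects a best subset in linear time.

\section{Conclusions}

We characterized anti-monotonicity and decomposability for regular micro-averaged and admissible example-based measures, and showed that both properties force a single-label head to be optimal. For admissible example-based measures, the limitation goes beyond pruning: if such a measure ever strictly prefers a multi-label head to all single-label heads, then optimizing it is NP-hard. Micro-averaging with a lift function, in contrast, can favor larger heads and can still be optimized exactly. The characterizations do not cover heuristics that lack scale invariance, such as the $m$-estimate, or evaluation schemes that also count labels outside the head.

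\end{document}
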